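# Which Estimator of ζ? Fluctuations of the Bethe-Hessian Zeros Inside and Outside the Bulk

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering with the Bethe-Hessian $H_r=(r^2-1)I_n+D-rA$ at $r=\zeta$ requires an estimate of $\zeta$. Dall'Amico, Couillet and Tremblay propose two: the ratio of the two outer eigenvalues of the non-backtracking matrix, and a real eigenvalue inside its bulk. This article asks which is more accurate. We consider the two-class degree-corrected block model with i.i.d. weights bounded above and below, a fixed signal strength above the detectability threshold, and an average degree between $\log^{12}n$ and $n^{1/5}$. The two estimators are shown to be jointly asymptotically normal at rate $n^{-1/2}$, with no bias at that scale and with an explicit covariance. The inner eigenvalue has strictly smaller asymptotic variance unless the weights are constant. When the signal would be detectable with constant weights, heterogeneity never increases this variance, whereas it can make the variance of the ratio arbitrarily large. The comparison extends to several assortative classes with distinct signal strengths.

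## 1 Introduction

The non-backtracking matrix $B$ [3] and the Bethe-Hessian $H_r$ [2] detect communities in sparse graphs down to the detectability threshold. The two matrices are closely linked: a real number $r>1$ is an eigenvalue of $B$ exactly when $H_r$ is singular. For the degree-corrected stochastic block model (DC-SBM), the authors of [1] recommend the value $r=\zeta=(c_{\rm in}+c_{\rm out})/(c_{\rm in}-c_{\rm out})$ and give two ways to find it. Their Method 1 takes the ratio of the two eigenvalues outside the bulk of $B$. Their Method 2 takes a real eigenvalue inside the bulk, and is the one used in their algorithm. On a regular graph the two numbers coincide. On a heterogeneous graph they differ and, to our knowledge, their accuracy has not been compared.

The limits of the outer eigenvalues are known at bounded degree [4, 5]. The inner eigenvalue is less well understood. Coste and Zhu [6], the closest earlier work, locate it up to $o(1)$ for constant weights, bounded $\zeta$ and average degree $c\gg\log n$. The recent analyses of the Bethe-Hessian in [7, 8] concern $r=\sqrt c$. As for parameter estimation, cycle counts are consistent above the threshold [9], and likelihood methods are asymptotically normal when the signal is strong enough to recover the labels [10]. Gaussian fluctuations of outliers are known for deformed Wigner matrices [11] and for adjacency matrices with strong spikes [12].

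The main obstacle here is the centering. Spectral quantities of a sparse graph usually carry corrections in powers of $1/c$. When $c$ is polylogarithmic, each such correction is far larger than the $n^{-1/2}$ fluctuation to be measured, so no finite expansion suffices. We show instead that the relevant expectations depend on $n$ only through a term $O(1/n)$, using the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [13]. We then evaluate them exactly at $n=\infty$, where $H_\zeta$ has a null vector given by the best linear prediction of a label from distant labels, an estimator that goes back to [15].

Under Assumption 1 below (bounded weights, fixed signal above the threshold, $\log^{12}n\le c\le n^{1/5}$), we prove that: a) the two estimators obey a joint central limit theorem centered at $\zeta$ itself; b) Method 2 is at least as accurate as Method 1, and strictly more accurate for non-constant weights; c) in the latter case, a linear combination with a *negative* coefficient on Method 1 improves on both.

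Section 2 states the results and compares the variances. Section 3 derives the limit theorem from an estimate on two-dimensional projections of a resolvent, which is proved in the supplementary material. Section 4 treats more than two classes.

## 2 Model and Main Results

### 2.1 Model setting

The nodes have i.i.d. *types* $(\theta_i,\sigma_i)$. The label $\sigma_i$ is uniform on $\{-1,1\}$ and independent of the weight $\theta_i$. We write $\mathbb E\theta=1$, $\mathbb E\theta^2=\Phi$ and $\mathbb E\theta^3=\mu_3$. Given the types, edges are independent with probabilities
$$p_{ij}=\frac cn\,\theta_i\theta_j\Big(1+\frac{\sigma_i\sigma_j}{\zeta}\Big),\qquad i<j .$$
Thus $c_{\rm in}=c(1+1/\zeta)$ and $c_{\rm out}=c(1-1/\zeta)$. The signal strength is $\beta=c/\zeta^2$, which equals $\alpha^2/4$ in the notation of [1]. The detectability threshold is $\beta\Phi=1$.

**Assumption 1.** The law of $\theta$ is fixed and supported in $[\theta_-,\theta_+]\subset(0,\infty)$. The number $\beta>1/\Phi$ is fixed, $\zeta>0$, and $\log^{12}n\le c\le n^{1/5}$.

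Let $A$ and $D$ be the adjacency and degree matrices, and let $\nu_p(r)$ be the $p$-th smallest eigenvalue of $H_r$. The two line searches of [1] are the following.

**Method 1** (outside the bulk). $\hat\zeta^{(1)}=\hat\gamma_1/\hat\gamma_2$, where $\hat\gamma_p$ is the largest zero of $\nu_p$.

**Method 2** (inside the bulk). $\hat\zeta^{(2)}$ is the smallest zero of $\nu_2$ in $(1,\infty)$.

### 2.2 Joint fluctuations

Since $\beta\Phi>1$, there is a unique $u>0$ such that
$$\beta\,\mathbb E[\theta^2w]=1,\qquad\text{where } w=\frac1{1+u\theta}.\tag{1}$$

**Theorem 1.** Under Assumption 1, both estimators exist with high probability, and
$$\sqrt n\,\Big(\frac{\hat\zeta^{(1)}}{\zeta}-1,\ \frac{\hat\zeta^{(2)}}{\zeta}-1\Big)\Longrightarrow\mathcal N(0,V),$$
where
$$V_{11}=\frac{2\mu_3^2}{\Phi^3(\beta\Phi-1)},\qquad V_{12}=\frac{2(\beta\Phi-1)}{\Phi u^2},\qquad V_{22}=\frac{2\beta^2}{u}\,\mathbb E[\theta^3w^2].\tag{2}$$

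**Remark 1** (Exact centering). The absence of bias depends on the exact form of $H_r$. Replacing $r^2-1$ by $r^2$ changes the function $F_{vv}$ of Section 3, and hence the inner zero, by a relative amount of order $1/c\gg n^{-1/2}$.

**Remark 2** (Constant weights). If $\theta\equiv1$, all entries of $V$ equal $2/(\beta-1)$. The identity $\hat\zeta^{(2)}\hat\gamma_2=\hat\gamma_1$ of regular graphs then holds up to a relative error $o_P(n^{-1/2})$, although the relative fluctuations of the degrees have order $c^{-1/2}$.

### 2.3 Performance Analysis

An oracle who knows the types and $c$ has Fisher information $(1+o(1))\,n\beta/2$ about $\log\zeta$. The oracle's Cramér–Rao bound, $2/\beta$, serves as a benchmark.

**Theorem 2.** For every weight law and every $\beta$ allowed by Assumption 1:

1. $V_{22}\le V_{12}\le V_{11}$, and both inequalities are strict unless $\theta$ is constant.
2. $V_{22}>2/\beta$. If $\beta>1$, then also $V_{22}\le2/(\beta-1)$.
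3. $V_{11}>(2/\beta)\,\mu_3^2/\Phi^4$. For fixed $\beta>1$, this is unbounded over weight laws.

*Proof.* Let $\mathbb E_*$ denote expectation under the law of $\theta$ biased by $\theta^2/\Phi$. By (1), $\bar w:=\mathbb E_*w=1/(\beta\Phi)$. Since $u\theta=1/w-1$,
$$\frac{\Phi u^2}{2}\,(V_{22},V_{12},V_{11})=\Big(\frac{\mathbb E_*[w(1-w)]}{\bar w^2},\ \frac{1-\bar w}{\bar w},\ \frac{\bar w\,(\mathbb E_*[1/w]-1)^2}{1-\bar w}\Big).$$
Jensen's inequality gives $\mathbb E_*[w(1-w)]\le\bar w(1-\bar w)$ and $\mathbb E_*[1/w]\ge1/\bar w$, strictly unless $w$ is constant. This proves item 1.

Set $z=\beta\,\mathbb E[\theta w]>0$. Multiplying (1) by $u$ gives $u=\beta-z$. By Cauchy–Schwarz, $\mathbb E[\theta^3w^2]\ge(\mathbb E[\theta^2w])^2=\beta^{-2}$, so $V_{22}\ge2/u>2/\beta$.

Convexity of $\theta\mapsto\theta^2/(1+u\theta)$ in (1) gives $u\ge\beta-1$, that is, $z\le1$. Moreover,
$$V_{22}=\frac{2\beta^2}{u^2}\Big(\frac1\beta-\mathbb E[\theta^2w^2]\Big)\le\frac{2(\beta-z^2)}{(\beta-z)^2}.$$
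For $\beta>1$ the right-hand side increases on $z\in[0,1]$ and equals $2/(\beta-1)$ at $z=1$. This proves item 2.

The inequality in item 3 is immediate from (2). A two-point law with mean one and mass $M^{-2}$ at $M$ has $\Phi\to2$ and $\mu_3\to\infty$ as $M\to\infty$. ∎

Thus, for $\beta>1$, Method 2 is within a factor $\beta/(\beta-1)$ of the oracle, whatever the weight law. As $\beta\to\infty$, the ratio $V_{11}/V_{22}$ tends to $\mu_3^2/\Phi^4$. This limit is about $1.55$ for the weights $\theta\propto[\mathcal U(3,10)]^4$ simulated in [1].

**Corollary 1.** Suppose that Assumption 1 holds and $\theta$ is not constant. Let
$$\omega=\frac{V_{12}-V_{22}}{V_{11}+V_{22}-2V_{12}}>0 .$$
Then $(1+\omega)\hat\zeta^{(2)}-\omega\hat\zeta^{(1)}$ is asymptotically normal in the sense of Theorem 1, with variance $V_{22}-\omega(V_{12}-V_{22})<V_{22}$. The same holds when $\omega$ is estimated from the graph.

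*Proof.* The denominator is the variance of the difference of the two limiting coordinates, and it is positive because $V_{11}\ne V_{22}$. The variance formula follows by expansion. If $\bar d$ is the average degree, then $d_i/\bar d$ estimates $\theta_i$ uniformly in $i$, and $\bar d/(\hat\zeta^{(2)})^2$ estimates $\beta$. Substituting these in (1) and (2) estimates $V$ consistently. ∎

The same estimate of $V$ gives asymptotically exact confidence intervals for $\zeta$.

## 3 Locating the zeros of $H_r$

Throughout, $C$ denotes constants depending only on the fixed parameters. Put $v_i=\theta_i\sigma_i$, $t=\sqrt c/r$ and
$$\bar A=\frac cn\,\theta\theta^T+\frac{\sqrt{\beta c}}{n}\,vv^T,\qquad R(t)=I+t^2\,\frac{D-I}{c}-t\,\frac{A-\bar A}{\sqrt c}.$$
Then
$$r^{-2}H_r=R(t)-t\sqrt c\,\frac{\theta\theta^T}{n}-t\sqrt\beta\,\frac{vv^T}{n}.\tag{3}$$
For $x,y\in\{\theta,v\}$, let $F_{xy}(t)=x^TR(t)^{-1}y/n$. Define also $f(t)=\min(\Phi,t^{-2})$ and $\Phi_n=n^{-1}\sum_i\theta_i^2$. The values $r=c\Phi$, $r=c\Phi/\zeta$ and $r=\zeta$ correspond respectively to
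$$t_0=\frac1{\Phi\sqrt c},\qquad t_1=\frac1{\Phi\sqrt\beta},\qquad t_2=\sqrt\beta .$$
Note that $t_1<\Phi^{-1/2}<t_2$.

**Proposition 1.** Let Assumption 1 hold, and let $J\subset[0,\infty)\setminus\{\Phi^{-1/2}\}$ be a finite union of compact intervals of positive length.

(a) There is $\varepsilon>0$ such that, with high probability, $\|A-\bar A\|\le C\sqrt c$ and $R(t)\succeq\varepsilon I$ for all $t\in J$. In probability, $F_{\theta\theta}\to f$, $F_{vv}\to f$ and $F_{\theta v}\to0$ in $C^1(J)$.

(b) We have $F_{\theta v}(t_a)=O_P(n^{-1/2})$ for $a=0,1,2$, and
$$F_{\theta\theta}(t_0)=\Phi_n+o_P(n^{-1/2}),\qquad F_{vv}(t_1)=\Phi_n+\frac{\xi_1}{\sqrt n},\qquad F_{vv}(t_2)=\frac1\beta+\frac{\xi_2}{\sqrt n}.$$
Here $(\xi_1,\xi_2)\Rightarrow\mathcal N(0,\Gamma)$ where, with $g_1=1$ and $g_2=w$,
$$\Gamma_{ab}=\frac{2t_at_b\,(\mathbb E[\theta^3g_ag_b])^2}{1-t_at_b\,\mathbb E[\theta^2g_ag_b]}.\tag{4}$$

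We now deduce Theorem 1. By Chernoff's bound, $\max_i|d_i/c-\theta_i|\to0$ in probability. With (3) and part (a), this gives
$$\nu_2(r)\ge r^2-1+c\theta_-/2-Cr\sqrt c\qquad(r\ge1).$$
Hence all zeros of $\nu_2$ in $(1,\infty)$ have $t$ in a fixed compact subset of $(0,\infty)$.

When $R\succ0$, the matrices $R-UU^T$ and $I-U^TR^{-1}U$ have equally many negative eigenvalues and equal nullity. Apply this to (3), with $t\in J$ bounded away from zero. The diagonal entry $1-t\sqrt c\,F_{\theta\theta}$ is negative. Taking its Schur complement shows that $\nu_2(r)$ has the sign of $1-\kappa(t)$, where
$$\kappa(t)=t\sqrt\beta\,\Big(F_{vv}-\frac{F_{\theta v}^2}{F_{\theta\theta}-1/(t\sqrt c)}\Big).$$
By part (a), $\kappa$ converges in $C^1$ to $t\sqrt\beta f(t)=\min(t/t_1,\,t_2/t)$. This limit is below $1$ outside $[t_1,t_2]$ and crosses $1$ transversally at both endpoints. The largest and smallest zeros of $\nu_2$ therefore correspond to the unique solutions of $\kappa=1$ near $t_1$ and $t_2$.

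### 3.1 The eigenvalues outside the bulk

Near $t_1$, the mean value theorem and part (b) give
$$\frac{\hat\gamma_2}{c\Phi/\zeta}-1=(1+o_P(1))\,(\kappa(t_1)-1)=\frac{\Phi_n-\Phi}{\Phi}+\frac{\xi_1}{\Phi\sqrt n}+o_P(n^{-1/2}).$$
For $r\ge c\Phi/2$, the entry $1-t\sqrt\beta F_{vv}$ tends to $1$. So $\nu_1(r)$ has the sign of
$$1-t\sqrt c\,\Big(F_{\theta\theta}+\frac{t\sqrt\beta\,F_{\theta v}^2}{1-t\sqrt\beta\,F_{vv}}\Big).$$
As a function of $s=t\sqrt c\in[0,2/\Phi]$, this converges in $C^1$ to $1-s\Phi$. The same argument gives
$$\frac{\hat\gamma_1}{c\Phi}-1=\frac{\Phi_n-\Phi}{\Phi}+o_P(n^{-1/2}).$$
The fluctuation of $\Phi_n$ cancels in the ratio, leaving
$$\sqrt n\,(\hat\zeta^{(1)}/\zeta-1)=-\xi_1/\Phi+o_P(1).$$

### 3.2 The eigenvalue inside the bulk

Near $t_2$, the limit of $\kappa$ is $t_2/t$, which has the opposite slope. Hence
$$\sqrt n\,(\hat\zeta^{(2)}/\zeta-1)=-(1+o_P(1))\sqrt n\,(\kappa(t_2)-1)=-\beta\xi_2+o_P(1).$$
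It follows that $V_{11}=\Gamma_{11}/\Phi^2$, $V_{12}=\beta\Gamma_{12}/\Phi$ and $V_{22}=\beta^2\Gamma_{22}$. By (1),
$$u\,\mathbb E[\theta^3w]=\Phi-1/\beta,\qquad u\,\mathbb E[\theta^3w^2]=1/\beta-\mathbb E[\theta^2w^2].$$
Inserting these identities in (4) gives (2) and proves Theorem 1. ∎

## 4 Extension to multiple uneven-sized classes

Let the classes $a_i\in\{1,\dots,k\}$ be i.i.d. with a fixed law of full support, independent of the weights. Let $\phi_1\equiv1,\phi_2,\dots,\phi_k$ be a fixed orthonormal basis for this law, and take
$$p_{ij}=\frac cn\,\theta_i\theta_j\Big(1+\sum_{p=2}^k\frac{\phi_p(a_i)\phi_p(a_j)}{\zeta_p}\Big),\qquad\zeta_p=\sqrt{c/\beta_p}.$$
Method 1 estimates $\zeta_p$ by $\hat\gamma_1/\hat\gamma_p$. Method 2 uses the smallest zero of $\nu_p$ in $(1,\infty)$.

**Theorem 3.** Let $\theta$ and $c$ be as in Assumption 1, and fix $\beta_2>\dots>\beta_k>1/\Phi$. For each $p\ge2$, the conclusion of Theorem 1 holds for the two estimators of $\zeta_p$, with covariance
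$$V+\operatorname{Var}(\phi_p^2)\,\mathbb E[bb^T],\qquad b=(\theta^2/\Phi,\ \beta_p\theta^2w)^T .$$
Here $V$ and $w$ are computed with $\beta=\beta_p$. The asymptotic variance of Method 2 is at most that of Method 1, and is strictly smaller unless $\theta$ is constant.

The proof is in Section E of the supplementary material.

## 5 Concluding Remarks

The algorithm of [1] uses Method 2 because it supplies the eigenvector along with the parameter. In the regime studied here, it is also the statistically better choice. The formula (4) shows why. The inner eigenvalue implicitly discounts a node by the factor $1/(1+u\theta)$, whereas the outer eigenvalues give hubs their full influence.

We have not treated bounded $c$, which is the setting of [1]. The null vectors of Section C exist there too, but our spectral gap estimate does not apply. The exponents $12$ and $1/5$ are not optimized. Finally, Corollary 1 shows that Method 2 is not efficient for non-constant weights, and we do not know the smallest variance attainable with unknown labels.

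## Supplementary material

Sections A–D prove Proposition 1. We enlarge $J$, if necessary, so that it contains neighborhoods of $0$, $t_1$ and $t_2$ in $[0,\infty)$.

### A. Passing to Poisson edges

We first show that it suffices to prove Proposition 1 for the multigraph with independent entries $A'_{ij}\sim\mathrm{Poisson}(p_{ij})$, $i<j$.

Couple the two graphs independently over pairs, so that $A'_{ij}=0$ when $A_{ij}=0$, and $A'_{ij}=1$ with probability $e^{-p_{ij}}$ when $A_{ij}=1$. Except with probability $O(c^4/n)$, the pairs where they differ are disjoint and $|A'_{ij}-A_{ij}|\le1$. The difference $E=R'(t)-R(t)$ then has norm $O(c^{-1/2})$ on $J$, as does its derivative in $t$. This transfers part (a).

For part (b), let $\mathcal S$ be the set of endpoints of the differing pairs. The matrix $E$ is supported on $\mathcal S\times\mathcal S$, and
$$R^{-1}-R'^{-1}=R^{-1}(E-ER'^{-1}E)R^{-1}.$$
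With high probability, $R\succeq\varepsilon I$ and all degrees are $O(c)$. Conditionally on the types and on such an $A$, each node belongs to $\mathcal S$ with probability $O(c^2/n)$. So for $x\in\{\theta,v\}$, the restriction of $R^{-1}x$ to $\mathcal S$ has conditional expected squared norm $O(c^2)$. Therefore
$$F_{xy}(t_a)-F'_{xy}(t_a)=O_P(c^2/n)=o_P(n^{-1/2}).$$
From now on, the edges are Poisson.

### B. Dependence on the number of nodes

Freeze $c$, $\zeta$ and $t\in J$ at their values for $n$. Consider the Poisson model on $N$ nodes, with $p_{ij}=(c/N)\theta_i\theta_j(1+\sigma_i\sigma_j/\zeta)$. This model makes sense even for $N\ll c$.

Let $W=A-\mathbb E[A\mid\text{types}]$, $\Theta=\operatorname{diag}(\theta)$ and $\Lambda=I+t^2\Theta$. Define
$$S=\Lambda^{-1/2}\Big[t\,\frac W{\sqrt c}-t^2\Big(\frac{D-I}{c}-\Theta\Big)\Big]\Lambda^{-1/2},\qquad m_\ell=\frac1N\,x^T\Lambda^{-1/2}S^\ell\Lambda^{-1/2}y,$$
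where $x,y\in\{\theta,v\}$. At $N=n$,
$$R=\Lambda^{1/2}(I-S)\Lambda^{1/2}+O(\sqrt c/n)\tag{B.1}$$
in operator norm. The error comes from the diagonal of $\bar A$.

We first bound $S$ at very small sizes, where the model is almost Gaussian.

**Lemma 1.** There are $\lambda\in(0,1)$ and $q_0$ with the following property. For every fixed $C_1$ and all large $n$, we have $\mathbb E\|S\|^q\le\lambda^q$ whenever $t\in J$, $q_0\le q\le C_1\log n$ and $4q^2\le N\le16q^4$.

*Proof.* Write $|M|_q=(\mathbb E\|M\|^q)^{1/q}$.

*Gaussian approximation.* By [16], a Poisson variable of mean $p$ can be coupled to a standard normal $G$ so that its distance from $p+\sqrt p\,G$ exceeds $C\log(2+p)+z$ with probability at most $Ce^{-z/C}$. Apply this to each entry, conditionally on the types.

We obtain a GOE matrix $Y$, independent of the types and with off-diagonal variance $1/N$, such that
$$\big|c^{-1/2}W-\Theta^{1/2}Y\Theta^{1/2}\big|_q\le C\Big(\frac{N(q+\log c)}{\sqrt c}+\frac{\sqrt{Nq}}{\zeta}+\sqrt{\frac{q+\log N}{N}}\Big).$$
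The first two terms bound, in Frobenius norm, the coupling error and the effect of the factors $1\pm1/\zeta$. The third bounds the diagonal of $Y$. Since $c\ge\log^{12}n$, the total is $O(q^{-1/2})+o(1)$.

If $\bar\theta$ is the average weight, then
$$\Big\|\frac{D-I}{c}-\Theta\Big\|\le\frac{\sqrt N\,\|W\|}{c}+C\Big(|\bar\theta-1|+\frac1\zeta+\frac1N\Big).$$
Consequently $|S-PYP|_q=O(q^{-1/2})+o(1)$, where $P=(t\Theta\Lambda^{-1})^{1/2}$. For small $t$ the lemma follows from $|Y|_q\le C$. We may thus assume that $t$ is bounded away from zero.

*The Gaussian bound.* Choose a small $u'\ne0$ with the sign of $t^2\Phi-1$, and set $s=t-u'/t>0$. Then $sP_{ii}^2<1$, and
$$s-\mathbb E\frac{P_{11}^2}{1-sP_{11}^2}=\frac{u'}t\Big(t^2\,\mathbb E\frac{\theta^2}{1+u'\theta}-1\Big)>0 .$$
By compactness, there is $\lambda_0<1$, independent of $t$, such that $\lambda_0-sP_{ii}^2$ is bounded below by a positive constant and $\mathbb E[P_{11}^2/(\lambda_0-sP_{11}^2)]\le s$.

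We use Gaussian comparison as in [17]. Let $\eta$ be a standard Gaussian vector. The increments of $z\mapsto z^TYz$ are dominated in $L^2$ by those of $z\mapsto2\|z\|\langle\eta,z\rangle/\sqrt N$. Indeed, $N$ times the difference of the squared increments between $z$ and $z'$ equals
$$2(\|z\|^2-\|z'\|^2)^2+4(\|z\|\|z'\|-\langle z,z'\rangle)^2 .$$
Put $\hat s=N^{-1}\sum_i\eta_i^2P_{ii}^2/(\lambda_0-sP_{ii}^2)$. For $z=Pe$ with $\|e\|=1$, Cauchy–Schwarz gives
$$\frac{2\|z\|\langle\eta,z\rangle}{\sqrt N}\le2\|z\|\sqrt{\hat s\,(\lambda_0-s\|z\|^2)}\le\lambda_0\sqrt{\hat s/s}.$$
The Sudakov–Fernique inequality now yields
$$\mathbb E[\lambda_{\max}(\pm PYP)\mid\text{types}]\le\lambda_0\sqrt{\mathbb E[\hat s\mid\text{types}]/s}.$$
Hoeffding's inequality for the types and Gaussian concentration for $Y$ give $|PYP|_q\le\lambda_0+C\sqrt{q/N}$. It remains to take $q_0$ large. ∎

The next lemma transfers this bound to all larger sizes, by the interpolation argument of [13].

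**Lemma 2.** The limit $m_\ell^\infty=\lim_{N\to\infty}\mathbb Em_\ell$ exists. For $t\in J$, $\ell\le C_1\log n$ and $N=n$ large,
$$|m_\ell^\infty|\le C\lambda^\ell,\qquad|\mathbb Em_\ell-m_\ell^\infty|\le\frac{C(\ell+1)^4\lambda^\ell}{n},$$
$$\operatorname{Var}m_\ell\le\frac{C(\ell+1)^4\lambda^{2\ell}}{n},\qquad\mathbb E\operatorname{tr}S^{2\ell}\le2n\lambda^{2\ell}.$$

*Proof.* Expand $m_\ell^b$, for an integer $b\ge1$, using $D_{ii}=\sum_jA_{ij}$. Group the terms by the pattern of coincidences among their indices. Each pattern defines a graph with at most $b$ components.

A pattern with $\mathsf v$ vertices occurs $N(N-1)\cdots(N-\mathsf v+1)$ times. Given the types, each of its $\mathsf e$ distinct edges contributes a polynomial in $p_{ij}$ with no constant term and with degree at most the multiplicity of the edge. Since $\mathsf v\le\mathsf e+b$, the expectation $\mathbb Em_\ell^b$ is a polynomial in $1/N$ of degree at most $b\ell+b$. The same argument applies to $N^{-1}\mathbb E\operatorname{tr}S^{2\ell}$.

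The constant term of $\mathbb Em_\ell^2$ comes only from pairs of disjoint trees, and equals $(m_\ell^\infty)^2$. Hence the polynomial $\operatorname{Var}m_\ell$ vanishes at $1/N=0$.

Take $q=\max(q_0,2\ell+2)$ and $N_0=4q^2$. Let $\chi$ be a polynomial of degree at most $q$ with $|\chi(1/N)|\le M$ for all integers $N_0\le N\le N_0^2$. On $[0,1/N_0]$, Markov's polynomial inequality gives $\|\chi'\|_\infty\le2q^2N_0\|\chi\|_\infty$. Every point of this interval is within $N_0^{-2}$ of one of the sample points. Therefore
$$\|\chi\|_\infty\le2M,\qquad\|\chi'\|_\infty\le16q^4M .$$
Apply this to the mean, the variance and the normalized trace. The values of $M$ come from Lemma 1 and the bound $|m_\ell|\le\theta_+^2\|S\|^\ell$. ∎

Fix $L=O(\log n)$ with $\lambda^L\le n^{-2}$. The trace bound shows that $\|S\|\le\sqrt\lambda$ with probability at least $1-2/n$. Combined with the concentration of the degrees, this bound at one positive $t$ gives $\|A-\bar A\|\le C\sqrt c$.

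The matrix $S$ is then uniformly Lipschitz in $t$. A finite net and (B.1) give $R\succeq\varepsilon I$ on all of $J$. The Neumann series gives, at each deterministic $t\in J$,
$$F_{xy}(t)=\sum_{\ell<L}m_\ell+O_P(\sqrt c/n).\tag{B.2}$$

### C. Exact null vectors on the tree

As $N\to\infty$ with $c$ frozen, the graph converges locally to a Galton–Watson tree with root $o$. A node of weight $\theta$ has $\mathrm{Poisson}(c\theta)$ children, whose weights are size-biased. Given the tree and the weights, the labels form a Markov chain with
$$\mathbb E[\sigma_i\sigma_j]=\zeta^{-\operatorname{dist}(i,j)}.\tag{C.1}$$

Let $\mathcal H$ be the space of square-integrable functions of the rooted tree with its types. For $X\in\mathcal H$, write $X_i$ for its value when the root is moved to $i$, and set $\langle X,X'\rangle=\mathbb E[X_oX'_o]$. The operators $A$ and $D$ act pointwise. They are symmetric by the mass transport principle.

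Empirical averages of local functions converge to their expectations on the tree, so $\bar A$ becomes the operator
$$X\mapsto c\,\theta\,\langle\theta,X\rangle+\sqrt{\beta c}\,v\,\langle v,X\rangle .$$
Define $S$ on local functions as before, with $W=A-\bar A$. The sizes of balls have bounded moments of all orders, so
$$m_\ell^\infty=\langle\Lambda^{-1/2}x,\,S^\ell\Lambda^{-1/2}y\rangle .$$

**Lemma 3.** Let $(r,x)$ be one of $(c\Phi,\theta)$, $(c\Phi/\zeta,v)$ and $(\zeta,v)$. There is $X\in\mathcal H$ with
$$H_rX=0\ \text{ a.s.},\qquad\|X\|\le C,\qquad\langle x,X\rangle\ge1/C .$$
It is orthogonal to the other element of $\{\theta,v\}$. The constant $C$ does not depend on $c$.

*Proof.* In the first two cases we use the martingale of Kesten and Stigum [14],
$$X^{(h)}_o=r^{-h}\sum_{\operatorname{dist}(o,j)=h}x_j .$$
Its increment from $h$ to $h+1$ has variance $(\mu_3/\Phi)(c\Phi/r^2)^{h+1}$, and $c\Phi/r^2\le1/(\beta\Phi)<1$. It therefore converges in $L^2$ to some $X$ with $\|X\|\le C$ and $\langle x,X\rangle=\Phi$. For $h\ge2$, counting the nodes on spheres gives
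$$rAX^{(h)}=r^2X^{(h+1)}+(D-I)X^{(h-1)}.$$
Passing to the limit in $L^1$ gives $H_rX=0$. Denote by $X'$ the limit obtained for $x=v$. It satisfies $\langle\sigma,X'\rangle=\mathbb E\theta=1$.

For the third case, condition on the tree and the weights, and work in the $L^2$ space of the labels. Let
$$\mathcal T=\bigcap_{h\ge1}\overline{\operatorname{span}}\{\sigma_j:\operatorname{dist}(o,j)\ge h\}.$$
This space does not depend on the choice of root. Let $X_i$ be the orthogonal projection of $\sigma_i$ onto $\mathcal T$, so that $\|X\|\le1$.

If $\operatorname{dist}(i,j)=h\ge1$, then by (C.1) the covariance of $(H_\zeta\sigma)_i$ with $\sigma_j$ is
$$(\zeta^2-1+d_i)\,\zeta^{-h}-\zeta\big(\zeta^{-h+1}+(d_i-1)\zeta^{-h-1}\big)=0 .$$
Thus $(H_\zeta\sigma)_i$ is orthogonal to $\mathcal T$, and $H_\zeta X=0$.

Almost surely $X'_o\in\mathcal T$. Hence $\langle X,X'\rangle=\langle\sigma,X'\rangle=1$, which gives $\|X\|\ge1/C$. The projection property then yields $\langle v,X\rangle=\mathbb E[\theta_oX_o^2]\ge\theta_-/C^2$.

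In all three cases, the stated orthogonality follows by flipping every label. ∎

Take $y=x$ and test the equation $H_rX=0$ against the local function $\Lambda^{-1/2}\sum_{\ell<L}S^\ell\Lambda^{-1/2}x$, which has moments of all orders. The decomposition (3) holds on $\mathcal H$ with $R=\Lambda^{1/2}(I-S)\Lambda^{1/2}$. In each of the three cases, the coefficient of $x\langle x,\cdot\rangle$ in (3) is $1/f(t_a)$. The sum telescopes, giving
$$\langle x,X\rangle\Big(1-\frac1{f(t_a)}\sum_{\ell<L}m_\ell^\infty\Big)=\langle S^L\Lambda^{-1/2}x,\ \Lambda^{1/2}X\rangle .$$
The right-hand side has modulus at most $C\sqrt{m_{2L}^\infty}\le C\lambda^L$. With Lemma 2, we conclude that at $N=n$
$$\mathbb E\sum_{\ell<L}m_\ell=f(t_a)+O(1/n)\tag{C.2}$$
for $(t,x)=(t_0,\theta)$, $(t_1,v)$ and $(t_2,v)$. This is the exact centering: no correction in powers of $1/c$ remains.

### D. Gaussian fluctuations

Let $N=n$. By Lemma 2, for every $K$,
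$$\Big\|\sqrt n\sum_{K\le\ell<L}(m_\ell-\mathbb Em_\ell)\Big\|_{L^2}\le C\sum_{\ell\ge K}(\ell+1)^2\lambda^\ell .\tag{D.1}$$
When $x\ne y$, label symmetry gives $\mathbb Em_\ell=0$. Then (B.2) and (D.1) show that $F_{\theta v}(t)=O_P(n^{-1/2})$. When $x=y$, the same estimates allow us to work with fixed $\ell<K$, letting first $n\to\infty$ and then $K\to\infty$.

Condition on the types and put $\hat W=W/\sqrt c$. We have
$$\frac{D-I}{c}-\Theta=c^{-1/2}\operatorname{diag}(\hat W\mathbf 1)+\Delta,\qquad\Delta_{ii}=\theta_i\Big(\bar\theta-1+\frac{\sigma_i\bar v}{\zeta}\Big)-\frac1c+O(1/n),$$
where $\Delta$ is diagonal and bars denote averages over the nodes. So $nm_\ell$ is a sum over walks with three kinds of steps:

- a *move* from $i$ to $j$, with weight $t\hat W_{ij}$;
- a *probe* of $j$ while remaining at $i$, with weight $-t^2c^{-1/2}\hat W_{ij}$;
- a *pause* at $i$, with weight $-t^2\Delta_{ii}$.

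Each of the $\ell+1$ positions of the walk carries a factor $\Lambda_{ii}^{-1}$, and each endpoint carries a factor $x_i$. The conditional moments are
$$\mathbb E\hat W_{ij}=0,\qquad\mathbb E\hat W_{ij}^2=(1+o(1))\frac{\theta_i\theta_j}{n},\qquad\mathbb E\hat W_{ij}^b=o(1/n)\quad(b\ge3).$$

**Summing excursions.** Consider closed walks of moves that traverse each edge of a tree exactly twice, starting from a node of weight $\theta$. Decomposing at the returns to that node shows that their limiting weights sum to the minimal positive solution of
$$g(\theta)=\big(1+t^2\theta-t^2\theta\,\mathbb E[\theta g]\big)^{-1}.$$
Thus $\mathbb E[\theta g]$ is the smallest fixed point of the increasing convex map
$$z\mapsto\mathbb E\frac{\theta}{1+t^2\theta(1-z)} .$$
This map fixes $z=1$, where its slope is $t^2\Phi$. If $t^2\Phi<1$, then $g=1$. If $t^2\Phi>1$, then $g=(1+u_t\theta)^{-1}$, where $u_t>0$ is determined by $t^2\mathbb E[\theta^2g]=1$. In particular $g=w$ at $t=t_2$. In both cases,
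$$\mathbb E[\theta^2g]=f(t),\qquad t^2\,\mathbb E[\theta^2g^2]<1,\tag{D.2}$$
the last quantity being the slope at the smallest fixed point.

**Fluctuations of the edges.** A conditional joint cumulant of order $b\ge2$ of the variables $\sqrt n\,m_\ell$ is a sum over $b$ walks linked by shared edges. A connected pattern with $\mathsf v$ vertices and $\mathsf e$ edges contributes $O(n^{\mathsf v-\mathsf e-b/2})$. Since $\mathsf v\le\mathsf e+1$, the cumulants of order $b\ge3$ tend to zero.

For $b=2$, a nonzero limit requires that the union of the two walks be a tree and that each edge be used exactly twice. There can be no probes or pauses, since $c^{-1/2}$ and $\|\Delta\|$ tend to zero.

On a tree, the edges that a walk uses an odd number of times form the path between its endpoints. The two walks therefore share exactly one path, of some length $h\ge1$. Each traverses it once, in the same or in the opposite direction. At the nodes of this path they make disjoint excursions, which sum to $g_a$ and $g_b$ for the parameters $t_a$ and $t_b$.

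All these limiting terms are nonnegative. Summed over both walk lengths, they give
$$2\sum_{h\ge1}(t_at_b)^h\,(\mathbb E[\theta^3g_ag_b])^2\,(\mathbb E[\theta^2g_ag_b])^{h-1}=\Gamma_{ab}.$$
The series converges by (D.2) and Cauchy–Schwarz. At $t_0\to0$, the limiting variance is zero.

**Fluctuations of the types.** Let $\pi_n$ be the empirical law of the types and $\pi_0$ their true law. In the conditional mean of $m_\ell$, patterns with a cycle contribute $O(1/n)$, as does removing the requirement that indices be distinct.

Up to $O(1/n)$, the conditional mean is thus a polynomial in finitely many integrals of bounded functions against $\pi_n$. Its coefficients and these functions converge as $n\to\infty$. Denote the limiting polynomial by $\psi_\ell(\pi)$. Taylor's formula gives
$$\sqrt n\,\big(\mathbb E[m_\ell\mid\text{types}]-\mathbb Em_\ell\big)=\frac1{\sqrt n}\sum_i\dot\psi_\ell(\theta_i,\sigma_i)+o_P(1),$$
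where $\dot\psi_\ell(\tau)$ is the derivative at $z=0$ of $\psi_\ell(\pi_0+z(\delta_\tau-\pi_0))$.

The only walks surviving in $\psi_\ell$ are closed walks that use each edge of a tree twice, with pauses of weight $-t^2\theta(\int\theta\,d\pi-1)$. Therefore
$$\sum_\ell\psi_\ell(\pi)=\int\theta^2g_\pi\,d\pi,\qquad g_\pi=\frac1{1+u_\pi\theta},\qquad u_\pi=t^2\!\int\theta(1-g_\pi)\,d\pi=u_\pi t^2\!\int\theta^2g_\pi\,d\pi .\tag{D.3}$$

This series converges absolutely and uniformly for $\pi=\pi_0+z(\delta_\tau-\pi_0)$, all types $\tau$ and all small complex $z$. Indeed, replacing every weight by its modulus only slightly perturbs the fixed-point map above, whose slope is strictly below one. Cauchy's formula then justifies term-by-term differentiation, uniformly in $\tau$.

If $t^2\Phi>1$, continuity gives $u_\pi\ne0$. By (D.3), the sum is then identically $t^{-2}$, so $\sum_\ell\dot\psi_\ell=0$. If $t^2\Phi<1$, continuity and (D.3) force $u_\pi=0$. The sum is then $\int\theta^2d\pi$, so $\sum_\ell\dot\psi_\ell=\theta^2-\Phi$.

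The types therefore contribute $\Phi_n-\Phi$ at $t_0$ and $t_1$, and nothing at $t_2$. Together with the edge fluctuations, (B.2), (C.2) and (D.1), this proves part (b).

The same expansion gives $m_\ell\to\psi_\ell(\pi_0)$ in probability at each fixed $t\in J$. Since $\|S\|\le\sqrt\lambda$ with high probability, $F_{xx}(t)\to f(t)$. Finally, $R$ is a quadratic polynomial in $t$ with bounded coefficients and bounded inverse. The second derivatives of the $F_{xy}$ are thus bounded on $J$ with high probability, and pointwise convergence implies convergence in $C^1(J)$. This completes part (a) and the proof of Proposition 1. ∎

### E. More than two classes

Put $(v_p)_i=\theta_i\phi_p(a_i)$, so that $v_1=\theta$. The last term of (3) becomes $\sum_{p\ge2}t\sqrt{\beta_p}\,v_pv_p^T/n$. Sections A and B are unchanged, since they use only i.i.d. bounded types and $p_{ij}=(c/N)\theta_i\theta_j(1+O(c^{-1/2}))$. Three changes are needed elsewhere.

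*Orthogonality.* Given the tree and the weights, and with $\zeta_1=1$,
$$\mathbb E[\phi_p(a_i)\phi_{p'}(a_j)]=\mathbf 1_{p=p'}\,\zeta_p^{-\operatorname{dist}(i,j)} .$$
Consider the functions that are linear in the variables $\phi_p(a_j)$, with coefficients depending on the tree and the weights. For different $p$ they form orthogonal subspaces of $\mathcal H$, each preserved by $S$.

This replaces the symmetry under flipping labels. Lemma 3 and (C.2) hold with $\phi_p(a_i)$ in place of $\sigma_i$. Also $m_\ell^\infty=0$ for $x=v_p$ and $y=v_{p'}$ with $p\ne p'$, so Lemma 2 gives $F_{v_pv_{p'}}=O_P(n^{-1/2})$.

*Fluctuations.* Since $\mathbb E\phi_p^2=1$, the edge covariance is unchanged. In (D.3), the endpoint factors turn the sum into $\int\theta^2\phi_p^2\,g_\pi\,d\pi$. Its derivative has the additional term $\theta^2g\,(\phi_p^2-1)$. The edge limit theorem holds conditionally on the types, so this term is asymptotically independent of the edge fluctuations. After the normalizations of Section 3, it adds $\operatorname{Var}(\phi_p^2)\,\mathbb E[bb^T]$ to the covariance.

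*Zeros.* Eliminating the $\theta$ coordinate replaces $\kappa(t)$ by a symmetric matrix of order $k-1$. It converges in $C^1$ to $\operatorname{diag}(t\sqrt{\beta_p}f(t))_{p\ge2}$. The sign of $\nu_p$ is that of one minus its $(p-1)$-th largest eigenvalue.

The limiting diagonal entries are distinct, and the off-diagonal entries are $O_P(n^{-1/2})$ at each deterministic $t$. They therefore change this eigenvalue by $O_P(1/n)$. The same holds in the equation for $\hat\gamma_1$. Sections 3.1 and 3.2 now give the limit law in Theorem 3.

It remains to compare the added variances. Let $M^2=\mathbb E_*\theta^2$. The function $z\mapsto z/(1+u\sqrt z)^2$ is concave, so
$$\mathbb E_*[\theta^2w^2]\le\frac{M^2}{(1+uM)^2}\le\frac{M^2}{(1+u\,\mathbb E_*\theta)^2}\le M^2\bar w^2 .$$
This is the inequality $\beta_p^2\,\mathbb E[\theta^4w^2]\le\mathbb E[\theta^4]/\Phi^2$. With item 1 of Theorem 2, it proves Theorem 3. ∎
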